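\documentclass[10pt]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\eps}{\epsilon}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
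\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mC}{\boldsymbol{C}}
\newcommand{\mE}{\boldsymbol{E}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\mX}{\boldsymbol{X}}
\newcommand{\mLambda}{\boldsymbol{\Lambda}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\setI}{\mathcal{I}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\hatSmt}{\widehat{S}^{\mathrm{mt}}}
\newcommand{\tildeSmt}{\widetilde{S}^{\mathrm{mt}}}

\begin{document}

\title{Thomson's Multitaper Method via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thomson's multitaper spectral estimate is an average of $K$ periodograms, each formed with a Slepian taper of length $N$ and half-bandwidth $W$. Karnik, Romberg, and Davenport showed that $O(\log(NW)\log\tfrac1\eps)$ FFTs suffice to evaluate it on a grid with tolerance $\eps$. The difficult part of this result is that only $O(\log(NW)\log\tfrac1\eps)$ eigenvalues of the prolate matrix lie in $(\eps,1-\eps)$. We give a one-page proof of this fact from Parseval's identity, the min--max principle, and an explicit product of linear factors. The argument also shows where these eigenvalues are located, and it leads to a short, elementary proof of the guarantees for the fast algorithm. We also include short proofs of the same authors' bounds on the bias, variance, covariance, and tails of the estimate.
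\end{abstract}

\section{Introduction}
\label{sec:Intro}

A basic task in signal processing is to estimate a power spectrum from $N$ consecutive samples. Thomson's method \cite{Thomson82} tapers the samples with each of the leading $K\approx 2NW$ eigenvectors of the prolate matrix $\mB$ \cite{SlepianV} and averages the resulting periodograms. Taking more tapers lowers the variance, but each taper costs one fast Fourier transform (FFT).

Karnik, Romberg, and Davenport \cite{KRD} showed that most of this cost can be avoided. The eigenvalue-weighted sum of all $N$ tapered periodograms takes only three FFTs, and it needs a correction only for the eigenvalues that are far from both $0$ and $1$. Their result therefore rests on the bound
\begin{equation}
\label{eq:Transition}
\#\{k:\eps<\lambda_k<1-\eps\}=O\!\left(\log(NW)\log\tfrac1\eps\right),
\end{equation}
which they quote from \cite{DPSSEigenvalues}.\footnote{Inside $O(\cdot)$ we read $\log(NW)$ as $\log(2+NW)$. All implied constants are absolute.} We know of the following approaches to \eqref{eq:Transition} and its continuous-time analogue.
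\begin{itemize}
\item In \cite{DPSSEigenvalues}, one writes $\mB-\mB^2=\mX^*\mX$ and splits the infinite matrix $\mX$ into three blocks. One block is handled by displacement rank and Zolotarev numbers \cite{BT}, and the other two by polynomial approximation of the sinc function. Gomez, Huber, and Mayeli \cite{GHM} extend this proof to several bands. Locating the transition region takes a separate result of Zhu and Wakin \cite{ZhuWakin17}.

\item Kulikov and Dam Larsen \cite{KDL} and Azimifard \cite{Azimifard} start from the same factorization in continuous time. They decompose the operator dyadically, approximate each piece by a finite-rank operator, and sum Schatten quasi-norms. Their bounds are sharper than \eqref{eq:Transition} when $\eps$ is extremely small.

\item Kulikov \cite{Kulikov} applies the min--max principle to almost biorthogonal systems of bandlimited functions. This treats the eigenvalues well before the transition region, while those close to it are treated with the help of \cite{DPSSEigenvalues}.
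\end{itemize}

We take the fast approximation result \cite[Theorems 6 and 7]{KRD} as the main theorem of \cite{KRD}, but we prove all seven theorems of that paper. This note contributes the following.
\begin{itemize}
\item We prove \eqref{eq:Transition} by writing down subspaces of concentrated tapers. Their concentration is checked in the single line \eqref{eq:Key}. The proof needs no factorization or decomposition of an operator, no low-rank approximation, and no theorem from approximation theory. It gives the location of the transition region along with its width.

\item We deduce the accuracy and cost of the fast algorithm, with the same error bound and the same orders of time and memory as in \cite{KRD}.

\item We shorten the proofs of the statistical bounds \cite[Theorems 1--5]{KRD}. These proofs keep the outline of the originals. The main change is that Bessel's inequality replaces the longest computation.
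\end{itemize}

The ingredients of the eigenvalue argument have precedents. Combining the min--max principle with vanishing conditions at sample points goes back to Landau \cite{Landau65}. The principle that a rational function of degree $d$ costs only $O(d)$ dimensions underlies \cite{BT}, and hence \cite{DPSSEigenvalues}. Our product with geometrically spaced zeros is of the type used by Newman \cite{Newman64}. The step that we have not found in earlier work is Lemma~\ref{lem:Comparison}, which joins these ideas through Parseval's identity.

Section~\ref{sec:Multitaper} fixes notation and states the eigenvalue bound. Sections~\ref{sec:Statistics} and~\ref{sec:Fast} state the statistical and algorithmic results, and Section~\ref{sec:Conclusions} concludes. The proofs are in Appendices~\ref{app:Eigenvalues}--\ref{app:Fast}. The main theorem uses only Appendices~\ref{app:Eigenvalues} and~\ref{app:Fast}.

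\section{Thomson's Multitaper Method}
\label{sec:Multitaper}

\subsection{Traditional view}

Fix an integer $N\ge1$ and $W\in(0,\tfrac12)$, and write $[N]=\{0,\ldots,N-1\}$. Frequencies are points of $\T=\R/\Z$, and $\Omega=\T\setminus[-W,W]$. Let $\ve_f\in\C^N$ have entries $e^{j2\pi fn}$ for $n\in[N]$, and let $\mE_f=\diag(\ve_f)$. The prolate matrix is
\[
\mB=\int_{-W}^{W}\ve_f\ve_f^*\,df,\qquad\text{so that}\qquad \mB[m,n]=b_{m-n},\quad b_t=\frac{\sin(2\pi Wt)}{\pi t},\quad b_0=2W.
\]
It is real and symmetric, and $0\preceq\mB\preceq\int_\T\ve_f\ve_f^*\,df=\mId$. The Slepian tapers are its real orthonormal eigenvectors $\vs_0,\ldots,\vs_{N-1}$, with eigenvalues $\lambda_0\ge\cdots\ge\lambda_{N-1}$.

For $1\le K\le N$, put $\mS_K=[\vs_0\ \cdots\ \vs_{K-1}]$. The tapered periodograms and the multitaper estimate of $\vx\in\C^N$ are
\[
\hatS_k(f)=|\vs_k^*\mE_f^*\vx|^2\qquad\text{and}\qquad \hatSmt_K(f)=\frac1K\sum_{k\in[K]}\hatS_k(f)=\frac1K\|\mS_K^*\mE_f^*\vx\|_2^2.
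\]

\subsection{Polynomial view}

Let $\setP_N$ be the space of complex polynomials of degree less than $N$ in $z=e^{j2\pi f}$, regarded as functions of $f\in\T$. We identify a taper $\vw\in\C^N$ with $p=\sum_n\vw[n]z^n$. Let $\Gamma=[N]/N$ be the grid of DFT frequencies. Then
\begin{equation}
\label{eq:Parseval}
\vw^*\mB\vw=\int_{-W}^{W}|p|^2\qquad\text{and}\qquad \|\vw\|_2^2=\int_\T|p|^2=\frac1N\sum_{f\in\Gamma}|p(f)|^2.
\end{equation}
The last two equalities are Parseval's identity for Fourier series and for the DFT. They let us measure total energy on a grid, and all but at most two grid points keep a distance of at least $\tfrac1{2N}$ from the band edges $\pm W$. For this reason our proof needs no separate analysis near the edges.

\subsection{Slepian basis eigenvalues}

\begin{theorem}
\label{thm:Eigenvalues}
Let $\eps\in(0,\tfrac12)$ and $d_\eps=\ceil{\log_2(1+2\pi NW)}\ceil{\log_9(1/\eps)}$. For $k\in[N]$,
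\[
\lambda_k\ge1-\eps\quad\text{if}\quad k<\floor{2NW}-d_\eps-1,\qquad\qquad \lambda_k\le\eps\quad\text{if}\quad k>\ceil{2NW}+d_\eps.
\]
\end{theorem}

Every eigenvalue in $(\eps,1-\eps)$ therefore has its index in the explicit window
\[
\setT_\eps=\left\{k\in[N]:\floor{2NW}-d_\eps-1\le k\le\ceil{2NW}+d_\eps\right\}.
\]
Since $\#\setT_\eps\le2d_\eps+3$, this gives \eqref{eq:Transition}. The implied constant is larger than the one in \cite{DPSSEigenvalues}, but its value does not enter any theorem of \cite{KRD}. Appendix~\ref{app:Eigenvalues} contains the proof, followed by a remark on recovering the leading constant of \cite{DPSSEigenvalues}.

\section{Statistical Properties and Spectral Leakage}
\label{sec:Statistics}

In this section, $\vx$ consists of $N$ consecutive samples of a stationary, zero-mean, circularly symmetric complex Gaussian process. Its power spectral density $S$ is bounded and has positive integral, and $\E[\vx\vx^*]=\int_\T S(\nu)\ve_\nu\ve_\nu^*\,d\nu$.

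We use the notation of \cite{KRD}. Let $M=\sup S$. Let $m_f$, $M_f$, $A_f$, and $R_f$ be the infimum, supremum, mean, and root mean square of $S$ on $[f-W,f+W]$. Leakage is measured by
\[
\Sigma_K^{(1)}=\frac1K\sum_{k\in[K]}(1-\lambda_k)\qquad\text{and}\qquad\Sigma_K^{(2)}=\bigg(\frac1K\sum_{k\in[K]}(1-\lambda_k)^2\bigg)^{1/2}.
\]
By Theorem~\ref{thm:Eigenvalues}, for $\delta\in(0,\tfrac12)$ we have $\Sigma_K^{(1)}\le\Sigma_K^{(2)}\le1-\lambda_{K-1}\le\delta$ whenever $K\le\floor{2NW}-d_\delta-1$. This recovers the rule $K=2NW-O(\log(NW)\log\tfrac1\delta)$ proposed in \cite{KRD}. The theorems below hold for every $K$.

The first one contains \cite[Theorems 1 and 2]{KRD}. Its second inequality has $M$ where the original has $M+M_f$.

\begin{theorem}
\label{thm:Bias}
At every frequency $f$,
\[
\big|\E\hatSmt_K(f)-S(f)\big|\le(M_f-m_f)\big(1-\Sigma_K^{(1)}\big)+M\Sigma_K^{(1)}.
\]
If $S$ is of class $C^2$ on $[f-W,f+W]$, with $|S''|\le M_f''$ there, then also
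\[
\big|\E\hatSmt_K(f)-S(f)\big|\le\frac{M_f''NW^3}{3K}+M\Sigma_K^{(1)}.
\]
\end{theorem}

The next three are \cite[Theorems 3--5]{KRD}. They describe the fluctuations of the estimate.

\begin{theorem}
\label{thm:Variance}
At every frequency $f$,
\[
\Var\big[\hatSmt_K(f)\big]\le\frac1K\bigg(R_f\sqrt{\frac{2NW}{K}}+M\Sigma_K^{(2)}\bigg)^2.
\]
\end{theorem}

\begin{theorem}
\label{thm:Covariance}
If $2W<|f_1-f_2|<1-2W$, then
\[
0\le\Cov\big[\hatSmt_K(f_1),\hatSmt_K(f_2)\big]\le\bigg((R_{f_1}+R_{f_2})\sqrt{\frac{2NW}{K}\Sigma_K^{(1)}}+M\Sigma_K^{(1)}\bigg)^2.
\]
\end{theorem}

\begin{theorem}
\label{thm:Concentration}
For each frequency $f$ there is a number
\[
\kappa_f\ge\frac{K\big(1-\Sigma_K^{(1)}\big)M_f-2NW(M_f-A_f)}{M_f+(M-M_f)(1-\lambda_{K-1})}
\]
such that
\begin{align*}
\P\big\{\hatSmt_K(f)\ge\beta\,\E\hatSmt_K(f)\big\}&\le\beta^{-1}e^{-\kappa_f(\beta-1-\ln\beta)}&&(\beta>1),\\
\P\big\{\hatSmt_K(f)\le\beta\,\E\hatSmt_K(f)\big\}&\le e^{-\kappa_f(\beta-1-\ln\beta)}&&(0<\beta<1).
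\end{align*}
\end{theorem}

These four theorems are proved in Appendix~\ref{app:Statistics}.

\section{Fast Algorithms}
\label{sec:Fast}

Now let $\vx\in\C^N$ be arbitrary. As in \cite{KRD}, fix $\eps\in(0,\tfrac12)$ and assume that $\lambda_{K-1}\ge\tfrac12$ and $\lambda_K\le1-\eps$. Put $\theta_k=1$ for $k<K$ and $\theta_k=0$ otherwise, so that $K\hatSmt_K=\sum_k\theta_k\hatS_k$. The approximation of \cite{KRD} replaces the weight $\theta_k$ by $\lambda_k$, except on the set $\setI=\{k\in[N]:|\theta_k-\lambda_k|>\eps\}$.\footnote{This is the set $\setI_2\cup\setI_3$ of \cite{KRD}, unless $\lambda_K=1-\eps$ exactly. In that case the partition in \cite{KRD} misses the index $K$. It must be included for Theorem~\ref{thm:Approx} to hold, as $\vx=\vs_K$ and $f=0$ show.} That is,
\begin{equation}
\label{eq:Approx}
\tildeSmt_K(f)=\frac1K\Psi(f)+\frac1K\sum_{k\in\setI}(\theta_k-\lambda_k)\hatS_k(f),\qquad\text{where}\qquad\Psi(f)=\sum_{k\in[N]}\lambda_k\hatS_k(f).
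\end{equation}
The following two statements are \cite[Theorems 6 and 7]{KRD}, and together they form the main theorem.

\begin{theorem}
\label{thm:Approx}
At every frequency $f$,
\[
\big|\tildeSmt_K(f)-\hatSmt_K(f)\big|\le\frac\eps K\|\vx\|_2^2.
\]
\end{theorem}

\begin{theorem}
\label{thm:Fast}
Let $L\ge N$. Computing $\tildeSmt_K(\ell/L)$ for all $\ell\in[L]$ takes $O(L\log L\log(NW)\log\tfrac1\eps)$ operations and $O(L\log(NW)\log\tfrac1\eps)$ memory.
\end{theorem}

We count costs as in \cite{KRD}. An FFT of length $n$ takes $O(n\log n)$ operations and $O(n)$ memory. One pair $(\vs_k,\lambda_k)$ of prescribed index is computed to working precision in $O(N\log N)$ operations and $O(N)$ memory by the standard routine of \cite{Gruenbacher94}. This routine is used only in a precomputation that does not depend on $\vx$. Both theorems are proved in Appendix~\ref{app:Fast}.

\section{Conclusions}
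\label{sec:Conclusions}

The fast multitaper algorithm works because few Slepian eigenvalues are far from both $0$ and $1$, and we have reduced this fact to a dimension count for polynomials. The two logarithms in the running time can be read off from the construction. A product of $O(\log(NW))$ linear factors gains a fixed factor at every grid point away from the band edges, and its $O(\log\tfrac1\eps)$-th power gains the factor $\eps$. Each linear factor costs one dimension.

\begin{thebibliography}{99}

\bibitem{Thomson82} D.~J. Thomson. Spectrum estimation and harmonic analysis. \emph{Proc. IEEE}, 70(9):1055--1096, 1982.

\bibitem{SlepianV} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty. V: The discrete case. \emph{Bell Syst. Tech. J.}, 57(5):1371--1430, 1978.

\bibitem{KRD} S.~Karnik, J.~Romberg, and M.~A. Davenport. Thomson's multitaper method revisited. arXiv:2103.11586, 2021.

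\bibitem{DPSSEigenvalues} S.~Karnik, J.~Romberg, and M.~A. Davenport. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. arXiv:2006.00427, 2020.

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38(4):1227--1248, 2017.

\bibitem{GHM} L.~Gomez, H.~Huber, and A.~Mayeli. Displacement structure and eigenvalue bounds for multiband prolate matrices. arXiv:2610.32082, 2026.

\bibitem{ZhuWakin17} Z.~Zhu and M.~B. Wakin. Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries. \emph{J. Fourier Anal. Appl.}, 23(6):1263--1310, 2017.

\bibitem{KDL} A.~Kulikov and M.~Dam Larsen. Sharp estimates for eigenvalues of localization operators with applications to area laws. arXiv:2603.23832, 2026.

\bibitem{Azimifard} A.~Azimifard. Scale-free Hankel factorization and explicit one-dimensional plunge bounds for time-frequency localization operators. arXiv:2607.23016, 2026.

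\bibitem{Kulikov} A.~Kulikov. Sharp estimates for eigenvalues of localization operators before the plunge region. arXiv:2603.07407, 2026.

\bibitem{Landau65} H.~J. Landau. The eigenvalue behavior of certain convolution equations. \emph{Trans. Amer. Math. Soc.}, 115:242--256, 1965.

\bibitem{Newman64} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{Gruenbacher94} D.~M. Gruenbacher and D.~R. Hummels. A simple algorithm for generating discrete prolate spheroidal sequences. \emph{IEEE Trans. Signal Process.}, 42(11):3276--3278, 1994.

\bibitem{Reed62} I.~S. Reed. On a moment theorem for complex Gaussian processes. \emph{IRE Trans. Inform. Theory}, 8(3):194--195, 1962.

\bibitem{Janson18} S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.}, 135:1--6, 2018.

\bibitem{BlackmanTukey} R.~B. Blackman and J.~W. Tukey. \emph{The Measurement of Power Spectra}. Dover, 1959.

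\end{thebibliography}

\appendix

\section{Proof of Results in Section~\ref{sec:Multitaper}}
\label{app:Eigenvalues}

\subsection{Intermediate results}

The first lemma turns two pointwise inequalities between polynomials of low degree into a large space of concentrated tapers.

\begin{lemma}
\label{lem:Comparison}
Let $E\subset\T$ be an arc and let $G\subset\Gamma$. Suppose that $P\ne0$ and $Q$ are polynomials of degree at most $d$ with
\[
|P|\le|Q|\quad\text{on }E\qquad\text{and}\qquad|Q|^2\le\eps|P|^2\quad\text{on }G.
\]
Then $\int_E|p|^2\le\eps\int_\T|p|^2$ for all $p$ in a subspace of $\setP_N$ of dimension at least $\#G-d$.
\end{lemma}

\begin{proof}
We may assume that $d<\#G$. Take the polynomials $p=Ph$, where $h\in\setP_{N-d}$ vanishes on $\Gamma\setminus G$. They form a space of dimension at least $(N-d)-(N-\#G)=\#G-d$. Both $Ph$ and $Qh$ lie in $\setP_N$, so \eqref{eq:Parseval} gives
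\begin{equation}
\label{eq:Key}
\int_E|Ph|^2\le\int_\T|Qh|^2=\frac1N\sum_G|Qh|^2\le\frac\eps N\sum_G|Ph|^2=\eps\int_\T|Ph|^2.
\end{equation}
\end{proof}

We next construct the two polynomials. Call a frequency \emph{clear} if its distance in $\T$ from each of $\pm W$ is at least $\tfrac1{2N}$.

\begin{lemma}
\label{lem:Product}
There are nonzero polynomials $P_+$ and $P_-$ of degree at most $d_\eps$ such that
\begin{itemize}
\item $|P_-|\le|P_+|$ on $[-W,W]$, and $|P_+|\le|P_-|$ on $\Omega$;
\item at each clear frequency, the smaller of $|P_+|^2$ and $|P_-|^2$ is at most $\eps$ times the larger.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=\ceil{\log_2(1+2\pi NW)}$ and $r=\ceil{\log_9(1/\eps)}$. Put $u=\sin\pi(W+f)$ and $v=\sin\pi(W-f)$, and define
\[
P_\pm=\prod_{i\in[J]}\big(e^{j\pi f}(u\pm c_iv)\big)^r,\qquad c_i=2^{2i+1-J}.
\]
Since $e^{j\pi f}u$ and $e^{j\pi f}v$ are linear polynomials in $z$, the degree of $P_\pm$ is at most $Jr=d_\eps$. Neither product vanishes at $f=W$.

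The quantity $2uv=\cos2\pi f-\cos2\pi W$ is nonnegative on $[-W,W]$ and negative on $\Omega$. Hence $|u-c_iv|\le|u+c_iv|$ on $[-W,W]$ for every $i$, and the reverse holds on $\Omega$. This is the first claim.

Now let $f$ be clear. From $|\sin\pi t|\ge2\operatorname{dist}(t,\Z)$ we get $|u|,|v|\ge1/N$. Also,
\[
\big||u|-|v|\big|\le|u+v|=|2\sin\pi W\cos\pi f|\le2\pi W.
\]
So both $y=|u/v|$ and $1/y$ are at most $1+2\pi NW\le2^J$. The intervals $[c_i/2,2c_i]$ cover $[2^{-J},2^J]$, so one of them contains $y$. For that $i$, the ratio of the smaller of $|u\pm c_iv|$ to the larger is $|y-c_i|/(y+c_i)\le\tfrac13$. The corresponding ratio is at most $1$ for every other $i$, and $9^{-r}\le\eps$ gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Eigenvalues}}

Let $G_+$ and $G_-$ be the sets of clear grid points in $[-W,W]$ and in $\Omega$. They are the grid points in closed arcs of lengths $2W-\tfrac1N$ and $1-2W-\tfrac1N$, where an arc of negative length is empty. Therefore
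\[
\#G_+\ge\floor{2NW}-1\qquad\text{and}\qquad\#G_-\ge N-\ceil{2NW}-1.
\]
Apply Lemma~\ref{lem:Comparison} with $(E,G,P,Q)=(\Omega,G_+,P_+,P_-)$. By \eqref{eq:Parseval}, $\vw^*\mB\vw\ge(1-\eps)\|\vw\|_2^2$ on the resulting subspace. By the min--max principle, at least $\floor{2NW}-1-d_\eps$ eigenvalues are at least $1-\eps$. In the same way, the choice $(E,G,P,Q)=([-W,W],G_-,P_-,P_+)$ shows that at least $N-\ceil{2NW}-1-d_\eps$ eigenvalues are at most $\eps$. These are the two assertions. \qed

\begin{remark}
This refinement is not used elsewhere. By \cite{BT}, for $\alpha>1$ and each $d\ge1$ there is a rational function of degree at most $d$ whose modulus is at least $1$ on $[1,\alpha]$ and at most $4e^{-\pi^2d/\ln(4\alpha)}$ on $[-\alpha,-1]$. Let $\rho=1+2\pi NW$, and choose $\alpha>1$ with $(1+\alpha)^2/(4\alpha)=\rho^2$, so that $\alpha\le4\rho^2$. By equality of cross-ratios, a M\"obius map carries these two intervals to $[-\infty,0]$ and $[1/\rho,\rho]$. We obtain a rational function $\varphi$ of degree at most $d$ with $|\varphi|\ge1$ on $[-\infty,0]$ and $|\varphi|^2\le16e^{-\pi^2d/\ln(4\rho)}$ on $[1/\rho,\rho]$. Taking $Q/P=\varphi(\pm u/v)$, in lowest terms, in the two applications of Lemma~\ref{lem:Comparison} proves Theorem~\ref{thm:Eigenvalues} with $d_\eps$ replaced by
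\[
\ceil{\frac1{\pi^2}\ln(4+8\pi NW)\ln\frac{16}\eps}.
\]
The resulting width has the same leading constant as the bound $\tfrac2{\pi^2}\ln(100NW+25)\ln\tfrac5{\eps(1-\eps)}+7$ of \cite{DPSSEigenvalues}. Neither of the two bounds is always the smaller.
\end{remark}

\section{Proof of Results in Section~\ref{sec:Statistics}}
\label{app:Statistics}

\subsection{Intermediate results}

Let $\vg(\nu)=\mS_K^*\ve_\nu$, let $\psi=\|\vg\|_2^2/K$ be the spectral window, and let $\mLambda=\diag(\lambda_0,\ldots,\lambda_{K-1})$. The definition of $\mB$ gives
\begin{equation}
\label{eq:Gram}
\int_\T\vg\vg^*=\mId\qquad\text{and}\qquad\int_{-W}^W\vg\vg^*=\mLambda.
\end{equation}
The function $\psi$ is even because the tapers are real. Taking traces in \eqref{eq:Gram} and using $\|\vg(\nu)\|_2\le\|\ve_\nu\|_2$, we obtain
\begin{equation}
\label{eq:Window}
\int_\T\psi=1,\qquad\int_\Omega\psi=\Sigma_K^{(1)},\qquad0\le\psi\le\frac NK.
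\end{equation}

We have $K\hatSmt_K(f)=\|\vy_f\|_2^2$, where the Gaussian vectors $\vy_f=\mS_K^*\mE_f^*\vx$ have cross-covariances
\[
\mC_{f_1,f_2}=\E[\vy_{f_1}\vy_{f_2}^*]=\int_\T S(\nu)\vg(\nu-f_1)\vg(\nu-f_2)^*\,d\nu.
\]
Jointly circular Gaussian scalars $a,b$ satisfy $\Cov[|a|^2,|b|^2]=|\E[a\overline b]|^2$ \cite{Reed62}. Summing over coordinates,
\begin{equation}
\label{eq:Moments}
\E\hatSmt_K(f)=\frac{\tr\mC_{f,f}}K=\int_\T S(f+\nu)\psi(\nu)\,d\nu,\qquad
\Cov\big[\hatSmt_K(f_1),\hatSmt_K(f_2)\big]=\frac{\|\mC_{f_1,f_2}\|_F^2}{K^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:Bias}}

By \eqref{eq:Window} and \eqref{eq:Moments},
\[
\E\hatSmt_K(f)-S(f)=\int_\T\big(S(f+\nu)-S(f)\big)\psi(\nu)\,d\nu.
\]
In absolute value, $\Omega$ contributes at most $M\Sigma_K^{(1)}$, and $[-W,W]$ contributes at most $(M_f-m_f)(1-\Sigma_K^{(1)})$. In the $C^2$ case, expand $S(f+\nu)$ about $\nu=0$. The linear term integrates to zero over $[-W,W]$ because $\psi$ is even. The remainder contributes at most $\int_{-W}^W\tfrac12M_f''\nu^2\tfrac NK\,d\nu=M_f''NW^3/(3K)$. \qed

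\subsection{Proof of Theorem~\ref{thm:Variance}}

Write $\mC_{f,f}=\mC_{\rm in}+\mC_{\rm out}$, where the two terms are the integrals of $S(f+\nu)\vg(\nu)\vg(\nu)^*$ over $[-W,W]$ and over $\Omega$. By \eqref{eq:Gram}, the entries $g_0,\ldots,g_{K-1}$ of $\vg$ are orthonormal in $L^2(\T)$. Row $k$ of $\mC_{\rm in}$ lists the inner products of $\mathbf 1_{[-W,W]}S(f+\cdot)g_k$ with these functions. Bessel's inequality, summed over the rows, gives
\[
\|\mC_{\rm in}\|_F^2\le\int_{-W}^WS(f+\nu)^2\|\vg(\nu)\|_2^2\,d\nu\le2NWR_f^2.
\]
Also $0\preceq\mC_{\rm out}\preceq M(\mId-\mLambda)$, so $\|\mC_{\rm out}\|_F\le M\sqrt K\,\Sigma_K^{(2)}$ by monotonicity of eigenvalues. The triangle inequality and \eqref{eq:Moments} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:Covariance}}

Let $\psi_i=\psi(\cdot-f_i)$ and $U_i=[f_i-W,f_i+W]$. By \eqref{eq:Moments}, the covariance is nonnegative, and its square root is at most $\int_\T S\sqrt{\psi_1\psi_2}$. The arcs $U_1$ and $U_2$ are disjoint in $\T$, and $\psi_i$ has mass $\Sigma_K^{(1)}$ outside $U_i$. By the Cauchy--Schwarz inequality and \eqref{eq:Window},
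\[
\int_{U_1}S\sqrt{\psi_1\psi_2}\le\bigg(\frac NK\int_{U_1}S^2\bigg)^{1/2}\bigg(\int_{U_1}\psi_2\bigg)^{1/2}\le R_{f_1}\sqrt{\frac{2NW}K\Sigma_K^{(1)}},
\]
and likewise for $U_2$. On the rest of $\T$, the bound $S\sqrt{\psi_1\psi_2}\le\tfrac M2(\psi_1+\psi_2)$ gives a contribution of at most $M\Sigma_K^{(1)}$. Adding the three contributions proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:Concentration}}

Let $\mC=\mC_{f,f}$, which is nonzero because $\psi$ has only finitely many zeros. We take $\kappa_f=\tr\mC/\|\mC\|$. By \eqref{eq:Gram}, $\mC\preceq M_f\mLambda+M(\mId-\mLambda)$, and so $\|\mC\|\le M_f+(M-M_f)(1-\lambda_{K-1})$. By \eqref{eq:Window} and \eqref{eq:Moments},
\[
\tr\mC\ge KM_f\int_{-W}^W\psi-\int_{-W}^W\big(M_f-S(f+\nu)\big)K\psi(\nu)\,d\nu\ge K\big(1-\Sigma_K^{(1)}\big)M_f-2NW(M_f-A_f).
\]
This proves the lower bound on $\kappa_f$.

The tail bounds are Janson's inequalities for sums of exponential variables \cite{Janson18}, and we include their proof. Let $1=\mu_0\ge\cdots\ge\mu_{K-1}\ge0$ be the eigenvalues of $\mC/\|\mC\|$. They sum to $\kappa_f$. Diagonalizing $\mC$ shows that $K\hatSmt_K(f)/\|\mC\|$ has the law of $Y=\sum_k\mu_kZ_k$, where the $Z_k$ are independent exponential variables of mean $1$. Put $t=1-1/\beta$. Bernoulli's inequality gives
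\[
\E e^{t\mu_kZ_k}=(1-t\mu_k)^{-1}\le(1-t)^{-\mu_k}=\beta^{\mu_k}.
\]
If $\beta<1$, then $t<0$, and Markov's inequality gives $\P\{Y\le\beta\kappa_f\}\le e^{-t\beta\kappa_f}\beta^{\kappa_f}$. If $\beta>1$, then $0<t<1$, so $\P\{Z_0\ge s\}\le e^{-ts}$ for every real $s$. Conditioning on $Z_1,\ldots,Z_{K-1}$ gives
\[
\P\{Y\ge\beta\kappa_f\}\le e^{-t\beta\kappa_f}\prod_{k\ge1}\E e^{t\mu_kZ_k}\le e^{-t\beta\kappa_f}\beta^{\kappa_f-1}.
\]
Since $t\beta=\beta-1$, these are the stated bounds. \qed

\section{Proof of Results in Section~\ref{sec:Fast}}
\label{app:Fast}

\subsection{Proof of Theorem~\ref{thm:Approx}}

The tapers form an orthonormal basis and $\mE_f$ is unitary, so $\sum_{k\in[N]}\hatS_k(f)=\|\vx\|_2^2$. As in \cite{KRD}, we compare weights:
\[
K\big|\tildeSmt_K(f)-\hatSmt_K(f)\big|=\bigg|\sum_{k\notin\setI}(\lambda_k-\theta_k)\hatS_k(f)\bigg|\le\eps\|\vx\|_2^2.
\]
Dividing by $K$ gives the claim. \qed

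\subsection{Proof of Theorem~\ref{thm:Fast}}

By the assumptions on $K$, each $k\in\setI$ satisfies $\eps<\lambda_k\le1-\eps$. Theorem~\ref{thm:Eigenvalues} therefore gives $\setI\subset\setT_{\eps/2}$, and this window has at most $D=2d_{\eps/2}+3=O(\log(NW)\log\tfrac1\eps)$ elements. We evaluate \eqref{eq:Approx} in three steps.
\begin{itemize}
\item Precompute $(\vs_k,\lambda_k)$ for $k\in\setT_{\eps/2}$, and read off $\setI$. This takes $O(DN\log N)$ operations and $O(DN)$ memory.

\item Evaluate $\Psi$. Since $\mB=\sum_k\lambda_k\vs_k\vs_k^*$, this function is a lag-window estimate \cite{BlackmanTukey}:
\[
\Psi(f)=\vx^*\mE_f\mB\mE_f^*\vx=\sum_{|t|<N}b_ta_te^{-j2\pi ft},\qquad a_t=\sum_n\vx[n+t]\overline{\vx[n]},
\]
where $\vx$ is extended by zero. Two FFTs of length $2N$ give the autocorrelation $(a_t)$. After adding together the coefficients $b_ta_t$ whose indices agree modulo $L$, one FFT of length $L$ gives all the values $\Psi(\ell/L)$.

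\item For each $k\in\setI$, obtain the values $\hatS_k(\ell/L)$ from one FFT of the sequence $\vs_k[n]\vx[n]$, padded with zeros to length $L$. Then form the sum \eqref{eq:Approx}.
\end{itemize}
Since $N\le L$, the total is $O(DL\log L)$ operations and $O(DL)$ memory. \qed

\end{document}
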